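# The Previous Step as a Coarse Space: Sharp Rates for Damped Additive Schwarz on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The space decomposition framework of Gratton, Vicente, and Zhang adds a coarse space correction, multiplied by a weight $\nu$, to the parallel subspace steps. Its cheapest coarse space is the line spanned by the previous step. We ask whether this line can improve the *order* of the convergence rate, and how the answer depends on $\nu$.

We answer both questions for strongly convex quadratics and Additive Schwarz, with the subspace steps damped so that the preconditioned Hessian has its spectrum in $[1/(100\kappa),\,1/100]$. For $\kappa\ge4$ and $0<\nu\le1/2$, the worst-case asymptotic convergence factor is
$$1-\Theta\big(\kappa^{-1}+\min\{\nu,\ (\nu\kappa)^{-1}\}\big).$$
Thus no constant weight accelerates the method in the worst case, whereas a *small* weight, of order $\kappa^{-1/2}$, gives complexity $\mathcal O(\sqrt\kappa\log(\kappa/\epsilon))$. A rule for halving the weight attains this complexity without knowing $\kappa$. The accelerated factor also holds asymptotically for the trust-region algorithm, with exact subproblem solutions, when it converges to a nondegenerate minimizer of a $C^2$ function.

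The acceleration is delicate. If the initial coarse space is arbitrary and the bound $1/100$ is replaced with any number above $1$, then no weight in $(0,1/2]$ accelerates. The same is true if one arbitrary direction may be added to each coarse space.

**Keywords:** Space decomposition, coarse space, Additive Schwarz, momentum, worst-case complexity

## 1 Introduction

Let $A$ be a symmetric positive definite matrix, and consider the problem
$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12(x-x_*)^{\mathsf T}A(x-x_*).\tag{1.1}$$
Let the columns of $U^1,\dots,U^m$ be bases of subspaces whose sum is $\mathbb R^n$. Minimizing $f$ from $x$ along each subspace and adding the steps gives the Additive Schwarz step $-M\nabla f(x)$, where
$$M=\sum_{i=1}^mU^i\big([U^i]^{\mathsf T}AU^i\big)^{-1}[U^i]^{\mathsf T}.$$
With a suitable damping, repeating this step reduces the error by a factor $1-\Theta(1/\kappa)$ per iteration, $\kappa$ being the condition number of $MA$. A coarse space is the usual remedy when $\kappa$ is large.

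### 1.1 The previous step as a coarse space

Gratton, Vicente, and Zhang [4] carried this methodology over to general smooth optimization. They proposed several coarse spaces that need no knowledge of the problem, the simplest being the span of the previous full-space step [4, (5.52)]. The coarse subproblem is then a line search, which runs in parallel with the subspace minimizations. Their experiments give it the weight $1/4$ and find it surprisingly effective, often more so than a two-dimensional space that contains it [4, Table 4]. Their complexity bounds, however, show no gain from any coarse space.

This suggests the question studied here. *Can this one-dimensional coarse space change the dependence on $\kappa$, and if so, with which weight?* One may expect that a larger weight, or a larger coarse space, can only help. Both expectations turn out to be wrong in the worst case.

### 1.2 Relation to momentum methods

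The iteration has the form of the heavy-ball method of Polyak [9], with a momentum coefficient that depends nonlinearly on the iterates. Minimizing *jointly* along the gradient and the previous step is the memory gradient method [7], which reduces to the conjugate gradient method [6] on (1.1). That method has complexity of order $\sqrt\kappa$, with better constants than ours. Here the minimizations are independent and damped, so neither conjugacy nor optimality over a Krylov space is available.

Park [8] accelerates Additive Schwarz by adding Nesterov extrapolation and restarts. Goujaud, Taylor, and Dieuleveut [3] obtain an optimal adaptive heavy-ball method for quadratics when the minimal value is known. Closest in form to our iteration is the method of Wang and Ye [10], which combines a fixed step size with the Fletcher–Reeves coefficient. Their accelerated bound contains a factor that depends on the conditioning of the computed residuals and is not bounded a priori. None of these analyses covers the coarse space of [4], for which we know of no earlier bound better than the one-level rate.

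Our proof adapts several classical devices: the modified energy of the leapfrog scheme [5], the idea behind Bernstein's inequality for band-limited functions, Carlson's inequality [1], and the passage from summability to exponential decay [2].

### 1.3 Organization of the paper and main results

Section 2 formulates the iteration. Section 3 proves the main estimate (Theorem 3.1), the resulting rate (Theorem 3.2), and the complexity of an adaptive weight (Theorem 3.3). These results assume that the subspace steps are sufficiently damped, which restricts an algorithmic parameter but not the problem. Section 4 shows that the rate is sharp for every weight in $(0,1/2]$ (Theorem 4.1), that damping is necessary (Proposition 4.2), and that a larger coarse space can be harmful (Proposition 4.3). Section 5 transfers the asymptotic rate to the trust-region algorithm of [4]. Section 6 discusses what remains open.

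**Notation.** We write $\|\cdot\|$ for the 2-norm of vectors and of scalar sequences, $\|\cdot\|_1$ for the 1-norm of sequences, and $t^\pm=\max\{\pm t,0\}$. Sums over $k$ without limits run over $k\ge0$.

## 2 The iteration and its basic properties

### 2.1 Formulation

Algorithm 2.1 is [4, Algorithm 5.3] for problem (1.1), with two independent weights as permitted in [4, Subsection 4.3]. Sections 2–4 allow $M$ to be any symmetric positive definite matrix.

---

**Algorithm 2.1** Additive Schwarz with the previous step as coarse space

Input: $x_0\in\mathbb R^n$, $\omega>0$, $\nu\in(0,1/2]$, and a subspace $\mathcal X^0_0$ (possibly $\{0\}$).

For $k=0,1,2,\dots$, iterate the following steps.

1. **Minimization.** Compute $M\nabla f(x_k)$ and $c_k=\operatorname{argmin}\{f(x_k+c):c\in\mathcal X_k^0\}$.
2. **Synchronization.** Set $x_{k+1}=x_k-\omega M\nabla f(x_k)+\nu c_k$.
3. **Update.** Set $\mathcal X^0_{k+1}=\operatorname{span}\{x_{k+1}-x_k\}$.

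---

Define $y_k=A^{1/2}(x_k-x_*)$ and $B=\omega A^{1/2}MA^{1/2}$. Let $\Pi_k$ be the orthogonal projector onto $A^{1/2}\mathcal X^0_k$. Then
$$y_{k+1}=y_k+s_k,\qquad s_k=p_k-By_k,\qquad p_k=-\nu\Pi_ky_k,\tag{2.1}$$
and $\Pi_{k+1}$ projects onto $\operatorname{span}\{s_k\}$. We call a solution of (2.1) with $y_0\neq0$ a *trajectory*. Since $\Pi_0$ is arbitrary, every tail of a trajectory satisfies the same recursion. We put
$$F_k=\|y_k\|^2=2f(x_k),\qquad q_k=\langle y_k,By_k\rangle=\omega\nabla f(x_k)^{\mathsf T}M\nabla f(x_k),$$
$$a_k=\|p_k\|,\qquad\sigma_k=\|s_k\|,\qquad u_k=\nu(q_k-\sigma_k^2).$$

### 2.2 Assumption and its consequences

**Assumption 2.1** (Damping). *There exists $\mu>0$ such that $\mu I\preceq B\preceq I/100$.*

We set $\kappa=1/(100\mu)$. If $\Lambda\ge\lambda_{\max}(MA)$, then $\omega=1/(100\Lambda)$ fulfills the assumption with $\kappa=\Lambda/\lambda_{\min}(MA)$. For Additive Schwarz, $\Lambda=m$ is always valid, because $A^{1/2}MA^{1/2}$ is a sum of $m$ orthogonal projectors.

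**Lemma 2.1.** *Under Assumption 2.1, $y_k$ and $s_k$ never vanish. With $v_k=s_k/\sigma_k$,*
$$F_k-F_{k+1}\ \ge\ q_k+a_k^2/\nu,\tag{2.2}$$
$$p_{k+1}=a_{k+1}v_k,\qquad a_{k+1}\sigma_k=a_k^2+u_k.\tag{2.3}$$

*Proof.* The matrix $G=B+\nu\Pi_k$ satisfies $0\prec G\prec I$, while $s_k=-Gy_k$ and $y_{k+1}=(I-G)y_k$. Hence neither vector vanishes. Since $\langle y_k,Gy_k\rangle=q_k+a_k^2/\nu$ and $\|Gy_k\|^2\le\langle y_k,Gy_k\rangle$, we obtain (2.2). Finally, $p_{k+1}=-\nu\langle y_{k+1},v_k\rangle v_k$, and
$$0<\nu\langle(I-G)y_k,Gy_k\rangle=-\nu\langle y_{k+1},s_k\rangle=\nu q_k+a_k^2-\nu\sigma_k^2.\qquad\square$$

In particular,
$$F_{k+1}\le(1-\mu)F_k,\qquad\sum q_k\le F_0,\qquad\sum a_k^2\le\nu F_0,\tag{2.4}$$
and all series over $k$ below converge absolutely. The coarse correction turns the previous step $s_k$ into $p_{k+1}=s_k+e_kv_k$, where
$$e_k=a_{k+1}-\sigma_k.$$
We call $e_k$ the *kick*. By (2.3),
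$$D_k:=a_k^2-\sigma_k^2=e_k\sigma_k-u_k.\tag{2.5}$$
Consequently,
$$|a_k-\sigma_k|\le|e_k|+|u_k|^{1/2}.\tag{2.6}$$
Indeed, this is trivial if $a_k+\sigma_k\le|u_k|^{1/2}$, and otherwise it follows on dividing (2.5) by $a_k+\sigma_k$.

### 2.3 A heuristic

The following calculation is not used in the proofs, but it explains the result. A continuous model of (2.1) is $\ddot y+\gamma(t)\dot y+By=0$, where the friction $\gamma$ enforces $\|\dot y\|^2=-\nu\langle y,\dot y\rangle$. Differentiating this constraint shows that $\|\dot y\|^2-\langle y,By\rangle$ decays exactly like $e^{-2\nu t}$. Hence, after a time of order $1/\nu$,
$$\frac{\mathrm d}{\mathrm dt}\|y\|^2=-\frac2\nu\|\dot y\|^2\approx-\frac2\nu\langle y,By\rangle.$$
The weight appears in the *denominator*, which suggests the rate $\min\{\nu,\mu/\nu\}$. The difficulty is that the discretization errors do not shrink with $\nu$. Proposition 4.2 shows that they can invalidate this prediction.

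## 3 Acceleration by a small weight

Assumption 2.1 holds throughout this section. Our aim is to improve the bound $\sum q_k\le F_0$ by a factor of order $\nu$.

### 3.1 An energy identity

Without kicks, the pair $(y_k,p_k)$ would evolve by the invertible linear map
$$L(y,p)=(y+p-By,\ p-By).$$
Let $W=(I-B/4)^{-1}$, so that $I\preceq W\preceq1.003\,I$, and define
$$\begin{aligned}E(y,p)&=\langle p,Wp\rangle-\langle p,WBy\rangle+\langle y,WBy\rangle\\&=\|p\|^2+\langle y-p/2,\,WB(y-p/2)\rangle.\end{aligned}\tag{3.1}$$
A direct calculation in an eigenbasis of $B$ gives $E\circ L=E$. We write
$$E_k=E(y_k,p_k)=E(y_{k+1},s_k),\qquad b_k=\tfrac12B(y_k+y_{k+1}).$$
Since $|\lambda py|\le(p^2+\lambda y^2)/20$ for scalars with $0\le\lambda\le1/100$,
$$E_0\le1.06\,(a_0^2+q_0).\tag{3.2}$$

**Lemma 3.1** (Energy identity). *It holds that*
$$2\sum u_k+\sum e_k^2\big(2-\langle v_k,Wv_k\rangle\big)+\sum e_k\langle v_k,Wb_k\rangle=E_0-2a_0^2.$$

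*Proof.* We have $By_{k+1}=b_k+Bs_k/2$ and $W(2I-B/2)=2I$. Expanding $E_{k+1}=E(y_{k+1},s_k+e_kv_k)$ therefore gives
$$E_{k+1}-E_k=2e_k\sigma_k+e_k^2\langle v_k,Wv_k\rangle-e_k\langle v_k,Wb_k\rangle.$$
By (2.3), $a_{k+1}^2-a_k^2=e_k\sigma_k+e_k^2+u_k$. Subtract the first identity from twice the second, and sum over $k$. $\square$

The identity will bound $\sum u_k$ from above once its third sum is controlled by its second. The Cauchy–Schwarz inequality alone is not enough for this, and we proceed in two stages.

### 3.2 The leading part of the cross term

**Lemma 3.2.** *It holds that*
$$\sum e_k\langle v_k,b_k\rangle\ \ge\ -0.57\|e\|^2-\|u\|_1-\sum|e_k|\,|\langle v_k,Bb_k\rangle|.$$

*Proof.* From $p_k=s_k+By_k$ and $s_{k+1}=a_{k+1}v_k-By_{k+1}$,
$$D_k=2\sigma_k\langle v_k,By_k\rangle+\|By_k\|^2,\qquad D_{k+1}=2a_{k+1}\langle v_k,By_{k+1}\rangle-\|By_{k+1}\|^2.$$
Adding these equalities, with $By_k=b_k-Bs_k/2$ and $By_{k+1}=b_k+Bs_k/2$, we find
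$$D_k+D_{k+1}=2(\sigma_k+a_{k+1})\langle v_k,b_k\rangle+e_k\sigma_k\langle v_k,Bv_k\rangle-2\sigma_k\langle v_k,Bb_k\rangle.$$
Multiply by $r_k/2$, where $r_k=e_k/(\sigma_k+a_{k+1})$. Since $|r_k|\sigma_k\le|e_k|$,
$$e_k\langle v_k,b_k\rangle\ \ge\ \tfrac12r_k(D_k+D_{k+1})-0.005\,e_k^2-|e_k|\,|\langle v_k,Bb_k\rangle|.$$
The proof is completed by the scalar inequality
$$\sum r_k(D_k+D_{k+1})\ \ge\ -\tfrac98\|e\|^2-2\|u\|_1,\tag{3.3}$$
which is established in Appendix A. $\square$

### 3.3 The critical lemma: a bound for the remainder

Two terms remain, namely $\langle v_k,Bb_k\rangle$ and $\langle v_k,(W-I)b_k\rangle$. We must bound them by the kicks. The idea is to compare the trajectory with the motion under $L$ alone, both forward and backward in time. If the kicks are small, then the speed of this free motion is nearly constant. Its square contains only low frequencies, and the two terms can be recovered from its variation by a linear filter of small norm.

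**Lemma 3.3** (Remainder estimate). *Let $N=3.01\|e\|+\|u\|_1^{1/2}+E_0^{1/2}$. The sequences $\{\langle v_k,Bb_k\rangle\}$ and $\{\langle v_k,(W-I)b_k\rangle\}$ have 2-norms at most $0.09N$ and $0.03N$, respectively.*

*Proof.* **Step 1: comparison with the free motion.** Let $z_k=(y_{k+1},s_k)$, so that $z_{k+1}=L(z_k+(0,e_kv_k))$. For $j\in\mathbb Z$, let $s_k^{(j)}$ be the second component of $L^jz_k$. Define
$$d_i=1.01|e_i|+|\sigma_{i+1}-\sigma_i|\quad(i\ge0),\qquad d_{-1}=E_0^{1/2},\qquad d_i=0\quad(i<-1).$$
By (2.6), $|\sigma_{i+1}-\sigma_i|\le|e_i|+|e_{i+1}|+|u_{i+1}|^{1/2}$. Hence $\|d\|\le N$. We claim that, for $j\ge1$,
$$\big|\|s_k^{(j)}\|-\sigma_k\big|\le\sum_{i=k}^{k+j-1}d_i,\qquad\big|\|s_k^{(-j)}\|-\sigma_k\big|\le\sum_{i=k-j}^{k-1}d_i.\tag{3.4}$$
By (3.1) and the invariance of $E$, the second component of $L^l(0,e_iv_i)$ has norm at most $1.01|e_i|$ for every $l\in\mathbb Z$. The first inequality in (3.4) thus follows from
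$$z_{k+j}=L^jz_k+\sum_{i=k}^{k+j-1}L^{k+j-i}(0,e_iv_i).$$
For the second, put $k'=\max\{k-j,0\}$ and write
$$L^{-j}z_k=L^{k-j-k'}z_{k'}+\sum_{i=k'}^{k-1}L^{k-j-i}(0,e_iv_i).$$
If $j\le k$, the first term is $z_{k-j}$. If $j>k$, the norm of its second component lies in $[0,E_0^{1/2}]$, as does $\sigma_0$. In both cases (3.4) follows.

**Step 2: the variation of the free speed.** Define the symmetric matrix $\Theta$ by $\cos\Theta=I-B/2$, with eigenvalues in $(0,\vartheta]$, where $\vartheta=2\arcsin(1/20)$. We have
$$s_k^{(j+1)}+s_k^{(j-1)}=2\cos\Theta\,s_k^{(j)},\qquad s_k^{(0)}=s_k,\qquad s_k^{(1)}=\cos\Theta\,s_k-b_k.$$
Therefore,
$$s_k^{(\pm j)}=\cos(j\Theta)s_k\mp\frac{\sin(j\Theta)}{\sin\Theta}\,b_k.$$
Let $S_\pm=\|s_k^{(\pm j)}\|$. Then
$$S_-^2-S_+^2=2\sigma_k\Big\langle v_k,\frac{\sin(2j\Theta)}{\sin\Theta}b_k\Big\rangle,\qquad|S_+-S_-|\le\|s_k^{(j)}+s_k^{(-j)}\|\le2\sigma_k.$$
The last inequality implies
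$$|S_+^2-S_-^2|\le2\sigma_k|S_+-S_-|+2\sigma_k|S_++S_--2\sigma_k|=4\sigma_k\max_\pm|S_\pm-\sigma_k|.$$
As sequences in $k$, both sums in (3.4) have 2-norm at most $j\|d\|$. Consequently,
$$\Big(\sum_k\Big\langle v_k,\frac{\sin(2j\Theta)}{\sin\Theta}b_k\Big\rangle^2\Big)^{1/2}\le2\sqrt2\,jN.\tag{3.5}$$

**Step 3: the filter.** We have $B\sin\Theta=\Psi_1(\Theta)$ and $(W-I)\sin\Theta=\Psi_2(\Theta)$, where
$$\Psi_1(\theta)=2\sin\theta-\sin2\theta,\qquad\Psi_2(\theta)=2\tan(\theta/2)-\sin\theta.$$
Both functions vanish at $0$ together with their first derivatives. On $[0,\vartheta]$,
$$0\le\Psi_1''=2\sin\theta\,(4\cos\theta-1)\le6\theta,\qquad0\le\Psi_2''=\sec^2\tfrac\theta2\tan\tfrac\theta2+\sin\theta\le2\theta.$$
By Lemma B.1, each function can be written on $[0,\vartheta]$ as $\sum_{j\ge1}c_j\sin2j\theta$ with $\sum_jj|c_j|\le0.0103K$, where $K=3$ for $\Psi_1$ and $K=1$ for $\Psi_2$. The conclusion follows from (3.5) and the triangle inequality, because $2\sqrt2\cdot0.0103<0.03$. $\square$

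### 3.4 Worst-case complexity

**Theorem 3.1** (Main estimate). *Under Assumption 2.1, for every $\nu\in(0,1/2]$, every trajectory, and every $k\ge0$,*
$$\sum_{j\ge k}q_j\ \le\ 7\nu F_k+\frac3\nu\,q_k.\tag{3.6}$$

*Proof.* It suffices to consider $k=0$. Put $X=\|u\|_1^{1/2}+E_0^{1/2}$. Lemmas 3.1–3.3 and the Cauchy–Schwarz inequality give
$$\begin{aligned}E_0-2a_0^2&\ge2\sum u_k-\|u\|_1+(0.997-0.57)\|e\|^2-0.12\|e\|\,(3.01\|e\|+X)\\&\ge2\sum u_k-\|u\|_1+0.06\|e\|^2-0.12\|e\|X\\&\ge2\sum u_k-\|u\|_1-0.06X^2.\end{aligned}$$
Since $X^2\le2\|u\|_1+2E_0$, inequality (3.2) leads to
$$2\sum u_k-1.12\|u\|_1\ \le\ 1.12E_0-2a_0^2\ \le\ 1.2\,q_0.$$
Now $2u_k-1.12|u_k|\ge\nu(0.88q_k-3.12\sigma_k^2)$, and
$$\sigma_k^2\le\big(a_k+\sqrt{q_k}/10\big)^2\le\tfrac{10}9a_k^2+\tfrac1{10}q_k.$$
Using (2.4), we conclude that $0.568\sum q_k\le3.47\,\nu F_0+1.2\,q_0/\nu$. This implies (3.6). $\square$

**Theorem 3.2.** *Under Assumption 2.1, for every $\nu\in(0,1/2]$, Algorithm 2.1 satisfies*
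$$f(x_k)\ \le\ \frac1\mu\Big(1-\frac1{7\tau}\Big)^kf(x_0),\qquad\tau=\frac1\nu+\frac\nu\mu.$$
*In particular, if $\nu=\sqrt\mu$, then $f(x_k)\le\epsilon f(x_0)$ for all $k\ge140\sqrt\kappa\,\log(100\kappa/\epsilon)$.*

*Proof.* Let $V_k=\sum_{j\ge k}(q_j+\nu^2F_j)$. Since $\mu F_j\le q_j$, Theorem 3.1 yields
$$V_k\le\Big(1+\frac{\nu^2}\mu\Big)\frac7\nu\,(q_k+\nu^2F_k)=7\tau\,(V_k-V_{k+1}).$$
Thus $V_k\le(1-1/(7\tau))^kV_0$. Moreover, $V_k\ge(\mu+\nu^2)F_k$, and $V_0\le(1+\nu^2/\mu)F_0$ by (2.4). $\square$

### 3.5 Choosing the weight in practice

The quantity $q_k$ is available at each iteration. We can therefore detect a weight that is too large, in the spirit of doubling strategies for unknown constants.

---

**Algorithm 3.1** Algorithm 2.1 with an adaptive weight

Start with $\nu=1/2$ and $\ell=0$. Before the synchronization at each iteration $k\ge1$, do the following.

1. If $q_k\le q_\ell/2$, set $\ell=k$.
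2. Otherwise, if $k-\ell=20/\nu$, halve $\nu$ and set $\ell=k$.

---

**Theorem 3.3.** *Under Assumption 2.1, for every $\epsilon\in(0,1)$, Algorithm 3.1 achieves $f(x_k)\le\epsilon f(x_0)$ within $800\sqrt\kappa\,\lceil\log_2(\kappa/\epsilon)\rceil$ iterations.*

*Proof.* Call the iterations between two consecutive values of $\ell$ a cycle. A cycle uses a constant weight $\nu$ and lasts at most $20/\nu$ iterations.

Suppose that $\nu^2\le\mu$. Along the constant-weight continuation of the cycle, (3.6) gives $\sum_{j\ge\ell}q_j\le10q_\ell/\nu$. Hence $q_j\le q_\ell/2$ for some $j\in(\ell,\ell+20/\nu]$, and the weight is not halved. It follows that every weight in use exceeds $\sqrt\mu/2$. The reciprocals of the distinct weights thus sum to less than $4/\sqrt\mu$.

The sequence $\{F_k\}$ is decreasing by (2.2). After $i$ cycles with the same weight, a further cycle with that weight starts with $q_\ell\le2^{-i}F_0/100$, and so with $F_\ell\le2^{-i}\kappa F_0$. Therefore, for each weight, at most $\lceil\log_2(\kappa/\epsilon)\rceil$ cycles start before the target is reached. The bound follows because $80/\sqrt\mu=800\sqrt\kappa$. $\square$

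## 4 Sharpness

The convergence factor of a trajectory is $\chi=\limsup_k\|y_k\|^{1/k}$. Let $\chi_*(\mu,h,\nu)$ be the supremum of $\chi$ over all dimensions, all matrices $\mu I\preceq B\preceq hI$, and all $y_0$ and $\Pi_0$.

### 4.1 Significance of the weight

If $y_0$ is an eigenvector for the eigenvalue $\mu\le1/4$ and $\Pi_0=0$, then $y_{k+1}=(1-\mu-\nu)y_k$ for $k\ge1$. Hence
$$\chi=1-\mu-\nu.\tag{4.1}$$
Thus a very small weight is ineffective. With a large weight, the iterates can instead circle around the minimizer, moving almost along a level set.

**Proposition 4.1.** *Let $50\sqrt\mu\le\nu\le1/2$, $B=\operatorname{diag}(\mu,4\mu)$, $y_0=(2,1)$, and $\Pi_0=0$. Then $\chi\ge1-1523\,\mu/\nu$.*

*Proof.* Here $\mu\le10^{-4}$, so Lemma 2.1 applies. Put $\delta=\sqrt\mu/\nu\le1/50$ and $t_k=a_k/(\nu\|y_k\|)$. We show by induction that
$$\delta/2\le t_k\le4/5\quad\text{for each }k\ge1.$$
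This holds for $t_1=(4-10\mu)/\sqrt{(4-10\mu)^2+9}$. Assume it for $k$, and normalize so that $\|y_k\|=1$. Then $a_k\ge\sqrt\mu/2$, $|\sigma_k-a_k|\le4\mu$, and $\sigma_k\ge\sqrt\mu/3$. By (2.3),
$$a_{k+1}=2a_k-\sigma_k+\frac{(a_k-\sigma_k)^2}{\sigma_k}+\frac{\nu q_k}{\sigma_k}-\nu\sigma_k,$$
where the third term lies in $[0,\mu]$ and $\mu\le q_k\le4\mu$. On the one hand,
$$a_{k+1}\ge(1-2\nu)\sigma_k+\nu\Big(\sigma_k+\frac\mu{\sigma_k}\Big)-8\mu\ge\frac{\sqrt\mu}2+\nu\sqrt\mu-12\mu\ge\frac{\sqrt\mu}2.$$
Since $\|y_{k+1}\|\le1$, this gives $t_{k+1}\ge\delta/2$. On the other hand,
$$a_{k+1}\le(1-\nu)a_k+12\nu\sqrt\mu+7\mu\le(1-\nu)a_k+13\nu\sqrt\mu,$$
$$\|y_{k+1}\|\ge\langle y_{k+1},y_k\rangle\ge1-4\mu-\nu t_k^2\ge1-2\nu/3.\tag{4.2}$$
Therefore,
$$t_{k+1}\le\frac{(1-\nu)t_k+(\nu/3)\,39\delta}{1-2\nu/3}.$$
The right-hand side is a fixed convex combination of $t_k$ and $39\delta<4/5$. This completes the induction and shows that $\limsup t_k\le39\delta$. By (4.2), $\liminf\|y_{k+1}\|/\|y_k\|\ge1-4\mu-1521\mu/\nu$. $\square$

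Using (4.1) when $\nu\le50\sqrt\mu$ and Proposition 4.1 otherwise, we obtain
$$1-\chi_*(\mu,h,\nu)\le\mu+\min\{\nu,\ 2500\mu/\nu\}\qquad\text{whenever }4\mu\le\min\{h,1\}.\tag{4.3}$$

**Theorem 4.1** (Sharp rate). *Let $0<4\mu\le h\le1/100$ and $0<\nu\le1/2$. Then*
$$\frac1{30}\Big(\mu+\min\Big\{\nu,\frac\mu\nu\Big\}\Big)\ \le\ 1-\chi_*(\mu,h,\nu)\ \le\ 2500\Big(\mu+\min\Big\{\nu,\frac\mu\nu\Big\}\Big).$$
*The same bounds hold if the initial coarse space is required to be $\{0\}$.*

*Proof.* Inequality (2.4) gives $1-\chi_*\ge\mu/2$. Theorem 3.2 gives $1-\chi_*\ge1/(14\tau)\ge\min\{\nu,\mu/\nu\}/28$. Together they imply the first inequality. The second follows from (4.3), whose examples have $\Pi_0=0$. $\square$

**Example 4.1.** Slow trajectories occur for actual decompositions, and for the weights $\omega=3/4$ and $\nu=1/4$ used in [4]. Split $\mathbb R^4$ into two non-overlapping blocks of size two, and let
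$$A=\begin{pmatrix}I&C\\C&I\end{pmatrix},\qquad C=\operatorname{diag}(1-\alpha,\,1-4\alpha).$$
Then $M=I$, and $MA$ has eigenvalues $\alpha$, $4\alpha$, $2-4\alpha$, and $2-\alpha$. For small $\alpha$, Proposition 4.1 applies on the invariant plane of the first two eigenvalues. It gives $1-\chi=\mathcal O(\alpha)$, the same order as without a coarse space.

### 4.2 Necessity of damping

**Proposition 4.2.** *For every $h>1$ there exists $C_h$ such that $1-\chi_*(\mu,h,\nu)\le C_h\mu$ for all $\mu\in(0,1/4]$ and $\nu\in(0,1/2]$.*

*Proof.* Choose $\xi\in(0,1)$ with $1+\xi\le h$, and set $B=\operatorname{diag}(\mu,1+\xi)$ and $\beta=\mu/\nu$. By (4.3), it suffices to treat the case where both $\nu$ and $\beta$ are below a positive constant that depends only on $\xi$.

Write $y_k=\eta_k(1,\sqrt{\nu\mu}\,z_k)$, and let $(-\sqrt\beta\,w_k,1)$ span the range of $\Pi_k$. With $g_k=(w_k-\nu z_k)/(1+\beta w_k^2)$, iteration (2.1) becomes
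$$\frac{\eta_{k+1}}{\eta_k}=1-\mu(1+g_kw_k),\qquad z_{k+1}=\frac{g_k-\xi z_k}{1-\beta\nu(1+g_kw_k)},\qquad w_{k+1}=\frac{1+g_kw_k}{g_k-(1+\xi)z_k}.$$
The map $(z_k,w_k)\mapsto(z_{k+1},w_{k+1})$ is odd. We seek an orbit with $(z_2,w_2)=-(z_0,w_0)$. At $\beta=\nu=0$, the equations for it are
$$w_0=z_1+\xi z_0,\qquad w_1=\xi z_1-z_0,$$
$$w_1(z_1-z_0)=1+w_0^2,\qquad w_0(z_0+z_1)=1+w_1^2.$$
After eliminating $w_0$ and $w_1$, the sum and the difference of the last two equations read
$$\xi(1-\xi)(z_0^2+z_1^2)=2,\qquad(1-\xi)(2+\xi)(z_0^2-z_1^2)=2(1+3\xi)z_0z_1.$$
These are a circle and two perpendicular lines through its center. They intersect transversally, so the system has a nondegenerate solution. The denominators $z_1-z_0$ and $-(z_0+z_1)$ do not vanish there, since $1+w_0^2$ and $1+w_1^2$ are positive.

By the implicit function theorem, a nearby orbit exists for all small $\beta$ and $\nu$. It has period four, and $1+g_kw_k$ is bounded uniformly in $k$, $\beta$, and $\nu$. Hence $\chi\ge1-C\mu$, with $C$ depending only on $\xi$. $\square$

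### 4.3 Enlarging the coarse space

A larger coarse space gives a larger reduction in the coarse subproblem. Nevertheless, it can destroy the acceleration for every weight.

**Proposition 4.3.** *Let $h=1/100$ and $B=\operatorname{diag}(\mu,h,h)$, with $\kappa=h/\mu$ sufficiently large. For every $\nu\in(0,1/2]$ there exist $y_0$ and coarse spaces of dimension at most two, each containing the previous step, for which $\chi\ge1-17/\kappa$.*

*Proof.* If $\nu\le16\mu/h$, use (4.1). Otherwise identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $t\in[1,16/h]$ and $z>0$, put
$$r=1-t\mu,\qquad\zeta=re^{\mathrm i\theta},\qquad\cos\theta=1-3h/4,\qquad y_k=(r^k,z\zeta^k)\quad(k\ge-1).$$
Define $s_k=y_{k+1}-y_k$ and $p_k=s_k+By_k$. If $\nu y_k+p_k$ is orthogonal to both $p_k$ and $s_{k-1}$, then $p_k=-\nu\Pi_ky_k$, where $\Pi_k$ projects onto $\operatorname{span}\{s_{k-1},p_k\}$. With $J=\mu(\nu-(t-1)\mu)>0$, the two orthogonality conditions are
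$$z^2I_1=(t-1)J,\qquad z^2I_2=tJ/r,\tag{4.4}$$
where
$$I_1=\operatorname{Re}\big[(\nu+h+\zeta-1)(h+\bar\zeta-1)\big],\qquad I_2=\operatorname{Re}\big[(\nu+h+\zeta-1)(1-1/\bar\zeta)\big].$$
At $\mu=0$,
$$I_1=\tfrac32h+\tfrac14\nu h-\tfrac12h^2>h,\qquad I_2=\tfrac32h+\tfrac34\nu h-\tfrac38h^2\le\tfrac{15}8h,\qquad I_2-I_1\ge\tfrac18h^2.$$
Hence, for all small $\mu$ and uniformly in $\nu$, we have $I_1>0$, and the function $r(t-1)I_2-tI_1$ is negative at $t=1$ and positive at $t=16/h$. At one of its zeros, (4.4) has a solution $z>0$. Then $\chi=r\ge1-16/\kappa$. $\square$

## 5 The trust-region algorithm for nonlinear problems

We now consider [4, Algorithm 5.4] with the Additive Schwarz matrices, second-order Taylor models, and exact solutions of the subproblems. The coarse space is spanned by the previous trial step, normalized to unit length. The weights are $\omega$ and $\nu$, both in the trial step and in the predicted reduction.

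We need only the following features of the algorithm. With $g_k=\nabla f(x_k)$, the radius in subspace $i$ is
$$\Delta_k\,\big\|[U^i]^{\mathsf T}g_k\big\|\Big/\Big(\sum_j\big\|[U^j]^{\mathsf T}g_k\big\|^2\Big)^{1/2},$$
and the radius in the coarse space is $\Delta_k$. If the ratio of actual to predicted reduction exceeds a parameter $\eta_1$, then the step is accepted and $\Delta_{k+1}\ge\Delta_k$.

**Theorem 5.1.** *Let $f$ be twice continuously differentiable, $\eta_1<1$, and $\nu\in(0,1/2]$. Suppose that the iterates converge to a point $x_*$ with $\nabla f(x_*)=0$ and $A=\nabla^2f(x_*)\succ0$, and that the corresponding matrix $B$ satisfies Assumption 2.1. Then*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\ \le\ \Big(1-\frac1{7\tau}\Big)^{1/2},\qquad\tau=\frac1\nu+\frac\nu\mu.$$
*For $\nu=\sqrt\mu$, this bound is at most $1-1/(280\sqrt\kappa)$.*

*Proof.* We may assume that $x_k\neq x_*$ for all $k$. For large $k$, the matrices $A_k=\nabla^2f(x_k)$ are uniformly positive definite. Let $w^1,\dots,w^m\in\mathbb R^n$ be the subspace steps and $w^0$ the coarse step. Each minimizes its model on the segment joining it to $0$. Hence $-g_k^{\mathsf T}w^i\ge[w^i]^{\mathsf T}A_kw^i$, and $w^i=\mathcal O(\|g_k\|)$. Put
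$$w=\nu w^0+\omega\sum_{i=1}^mw^i,\qquad Z=\nu[w^0]^{\mathsf T}A_kw^0+\omega\sum_{i=1}^m[w^i]^{\mathsf T}A_kw^i.$$
The predicted reduction is $-g_k^{\mathsf T}w-Z/2>0$. The actual reduction is $-g_k^{\mathsf T}w-(\tfrac12+o(1))\,w^{\mathsf T}Aw$.

Let $P^i$ be the orthogonal projector onto the image under $A^{1/2}$ of the space containing $w^i$. Then $\nu P^0+\omega\sum_{i\ge1}P^i=\nu P^0+B\preceq0.51\,I$. The Cauchy–Schwarz inequality therefore gives $w^{\mathsf T}Aw\le(0.51+o(1))Z$. Thus the ratio is at least $1$ for all large $k$, the steps are accepted, and $\Delta_k$ stays bounded away from zero. As $g_k\to0$, all trust-region constraints eventually become inactive.

With $y_k=A^{1/2}(x_k-x_*)$ and $\Pi_k$ the projector onto $\operatorname{span}\{y_k-y_{k-1}\}$, it follows that
$$y_{k+1}=(I-B-\nu\Pi_k)y_k+o(\|y_k\|).$$
Fix $l\ge1$. Any subsequence of indices $k$ has a further subsequence along which $y_{k+j}/\|y_k\|\to\bar y_j$ and $\Pi_{k+j}\to\bar\Pi_j$ for $0\le j\le l$. The limits satisfy $\bar y_{j+1}=(I-B-\nu\bar\Pi_j)\bar y_j$. In particular $\bar y_{j+1}\neq\bar y_j$, so that $\bar\Pi_{j+1}$ projects onto $\operatorname{span}\{\bar y_{j+1}-\bar y_j\}$. The limits thus form the beginning of a trajectory, and Theorem 3.2 yields
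$$\limsup_{k\to\infty}\frac{\|y_{k+l}\|^2}{\|y_k\|^2}\le\frac1\mu\Big(1-\frac1{7\tau}\Big)^l.$$
Hence $\limsup_k\|y_k\|^{2/k}\le\mu^{-1/l}(1-1/(7\tau))$. Let $l\to\infty$. $\square$

## 6 Discussions and conclusions

For damped Additive Schwarz on quadratics, a single line search along the previous step, performed independently of the subspace minimizations, improves the worst-case dependence on $\kappa$ to $\sqrt\kappa$. The condition is that only a fraction of order $\kappa^{-1/2}$ of its result be used. Proposition 4.3 shows that no argument relying only on the coarse space *containing* the previous step can prove this.

Our constants are not optimized. The bound $1/100$ in Assumption 2.1 cannot be raised above $1$ if the theorems are to hold for every initial coarse space. We have not determined the exact threshold between these two values.

The results concern the worst case and do not explain the experiments in [4]. Those experiments use a constant weight, little damping, and Restricted Additive Schwarz with overlap, whose preconditioner is nonsymmetric. The nonsymmetric case remains open, as do the behavior for typical starting points and global rates for nonquadratic functions.

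## Appendix

### A Proof of inequality (3.3)

Set $e_{-1}=r_{-1}=0$. The left-hand side of (3.3) equals $\sum(r_{k-1}+r_k)D_k$. We have $|r_k|\le1$ and, for $k\ge1$, $r_{k-1}=e_{k-1}/(2a_k-e_{k-1})$. Hence
$$-\tfrac12e_{k-1}^-\ \le\ r_{k-1}a_k\ \le\ e_{k-1}^+.\tag{A.1}$$
We claim that
$$(r_{k-1}+r_k)D_k\ \ge\ -\tfrac12e_{k-1}^-e_k^+-e_{k-1}^+e_k^--\tfrac12(e_k^-)^2-2|u_k|.\tag{A.2}$$

**Case 1: $e_kD_k\le0$.** By (2.5), $|D_k|\le|u_k|$, and (A.2) follows.

**Case 2: $e_k>0$ and $D_k>0$.** Then $r_kD_k\ge0$ and $\sigma_k<a_k$, so that $D_k\le e_ka_k+|u_k|$. By (A.1), $r_{k-1}D_k\ge-\frac12e_{k-1}^-e_k^+-|u_k|$.

**Case 3: $e_k<0$ and $D_k<0$.** Then $\sigma_k$ exceeds both $a_k$ and $a_{k+1}$, and $r_k\le-|e_k|/(2\sigma_k)$. We may assume that $r_{k-1}+r_k>0$, since otherwise the left-hand side of (A.2) is nonnegative. Then $0<r_{k-1}+r_k\le r_{k-1}\le1$, and (2.5) gives
$$(r_{k-1}+r_k)|D_k|\le r_{k-1}\sigma_k|e_k|-\tfrac12e_k^2+|u_k|.$$
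By (A.1),
$$r_{k-1}\sigma_k\le e_{k-1}^++\sigma_k-a_k=e_{k-1}^++|e_k|+(a_{k+1}-a_k).$$
It remains to check that $|e_k|(a_{k+1}-a_k)\le|u_k|$. This is clear if $a_{k+1}\le a_k$. Otherwise, by (2.3),
$$|e_k|(a_{k+1}-a_k)\le(\sigma_k-a_{k+1})a_{k+1}\le\sigma_ka_{k+1}-a_k^2=u_k.$$

Thus (A.2) holds. Sum it over $k$, and apply $e_i^+e_j^-\le\frac34(e_i^+)^2+\frac13(e_j^-)^2$ to both mixed terms. The result is at least $-\frac98\|e^+\|^2-\|e^-\|^2-2\|u\|_1$, which proves (3.3). $\square$

### B A lemma on trigonometric series

**Lemma B.1.** *Let $\vartheta=2\arcsin(1/20)$ and $\Psi\in C^2[0,\vartheta]$. Suppose that $\Psi(0)=\Psi'(0)=0$ and $|\Psi''(\theta)|\le2K\theta$. Then $\Psi(\theta)=\sum_{j\ge1}c_j\sin2j\theta$ on $[0,\vartheta]$ for some coefficients with $\sum_jj|c_j|\le0.0103K$.*

*Proof.* Extend $\varphi=\Psi'$ to $[0,\pi/2]$ by
$$\varphi(\theta)=\begin{cases}\varphi(2\vartheta-\theta)&\text{on }[\vartheta,2\vartheta],\\-\varphi(\theta-2\vartheta)&\text{on }[2\vartheta,4\vartheta],\\0&\text{on }[4\vartheta,\pi/2].\end{cases}$$
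The extension is Lipschitz continuous with mean zero, so $\varphi=\sum_{j\ge1}\alpha_j\cos2j\theta$. By Parseval's identity,
$$\sum_j\alpha_j^2=\frac4\pi\int_0^{\pi/2}\varphi^2\le\frac{16K^2\vartheta^5}{5\pi},\qquad\sum_jj^2\alpha_j^2=\frac1\pi\int_0^{\pi/2}(\varphi')^2\le\frac{16K^2\vartheta^3}{3\pi}.$$
Carlson's inequality [1] states that $\big(\sum_{j\ge1}|\alpha_j|\big)^4\le\pi^2\big(\sum_j\alpha_j^2\big)\big(\sum_jj^2\alpha_j^2\big)$. Hence
$$\sum_j|\alpha_j|\le(256/15)^{1/4}K\vartheta^2\le2.04K\vartheta^2\le0.0206K.$$
Integrate the series term by term, and take $c_j=\alpha_j/(2j)$. $\square$
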